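\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\def\M{{\mathcal{M}}}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\A{{\mathcal{A}}}
\def\B{{\mathcal{B}}}
\def\F{{\mathcal{F}}}
\def\dens{\operatorname{dens}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks

\title{The Scope of Saturation for Nonconvex Variational Problems with Integral Constraints in Nonseparable Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the Banach spaces in which saturation of the measure space guarantees solutions to nonconvex variational problems with integral constraints. The control space is compact and metrizable, the data are scalarly integrably bounded, and the constraint is a weak integral, a notion that covers integration against vector measures. Saturation suffices, for existence as well as for the Lyapunov convexity theorem, if and only if every vector measure with values in the space has separable range. The necessity is a lower bound: the Maharam type has to exceed the density of every such range. We prove this bound at type $\aleph_1$ for all Banach spaces, and at all uncountable types for spaces of finite cotype. We then construct, in ZFC, a reflexive space for which it fails at a singular cardinal.
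\end{abstract}

\section{Introduction}
Allocating resources among a continuum of agents leads to variational problems of the type
\begin{equation}
\label{P}
\begin{aligned}
& \inf_{u}\int_T\varphi(t,u(t))d\mu \\
& \text{s.t. $\int_T\Phi(t,u(t))d\mu\in C$ and $u(t)\in U(t)$ a.e.\ $t\in T$}
\end{aligned}
\tag{$\mathrm{P}$}
\end{equation}
in which $C$ lies in a Banach space $E$ and no convexity is imposed on $\varphi$, $\Phi$, or $U$. The finite-dimensional theory goes back to \cite{ap65} and rests on the Lyapunov convexity theorem. For separable $E$ of infinite dimension, that theorem holds precisely on saturated measure spaces, those whose Maharam type is uncountable on every nonnull set; see \cite{gp13,ks13,po08,sy08}. Following \cite{ks14,sa17}, Sagara \cite[Theorems 3.3 and 3.4]{sa19} shows for such $E$ that saturation is equivalent to the solvability of all feasible problems \eqref{P} with compact data, and that for closed convex $C$ it makes the value function convex and weakly lower semicontinuous.

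For nonseparable $E$, the Lyapunov convexity theorem remains true when the Maharam type everywhere exceeds the density of $E$; see \cite{gp13,ks15,ks16,ur19}. This inequality is described as a requirement in \cite[Remark 2.1]{sa19}. The proofs, however, compare the type only with the density of the range of the vector measure, which can be much smaller: in $\ell^1(\Gamma)$ every range is compact. The real question is thus whether the type must exceed the densities of all ranges. To our knowledge, this was known only at the countable level and for particular spaces, such as Hilbert spaces, in which a counterexample can be written down. The difficulty is that a large range may well be convex, so that another measure has to be produced in a space about which nothing else is known.

We answer this question, and with it we find how far separability can be removed from the existence theorem. For every Banach space, saturation suffices if and only if all ranges of vector measures are separable (Theorem \ref{thm2}). For spaces of finite cotype, the corresponding lower bound holds at every uncountable type (Theorem \ref{thm4}). In general it is false: there is a reflexive space $E$, generated by the range of one vector measure, in which existence and the Lyapunov convexity theorem hold as soon as the type \emph{equals} the density of $E$ (Theorem \ref{thm5}). The first result comes from an operator that maps a given nonseparable subspace of $L^1$ densely into $L^1(\{-1,1\}^{\omega_1})$. The last combines a coloring theorem of Shelah with a rigidity estimate for operators on spans of Walsh functions.

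Bochner integrals cannot detect these phenomena, because a Carath\'eodory function that is strongly measurable in $t$ takes its values, off a null set, in a separable subspace whenever the control space is separable. We therefore read the constraint in \eqref{P} as a weak integral, and our necessity results refer to this class of constraints. The control space is compact and metrizable, as in the converse half of \cite[Theorem 3.3]{sa19}.

\section{Preliminaries}
\subsection{Vector Measures and Weak Integrands}
Let $(T,\Sigma,\mu)$ be a complete finite measure space with $\mu(T)>0$ and $E$ be a real Banach space. We write $\dens$ for the least cardinality of a dense subset. Vector measures are countably additive in norm. Each of them is continuous with respect to some probability measure, by the Bartle--Dunford--Schwartz theorem; see \cite[Corollary I.2.6]{du77}.

Call a linear map from $E^*$ into a Banach space \textit{admissible} if it is continuous from the weak$^*$ topology to the weak topology. An admissible map followed by a bounded operator is admissible. If $m:\Sigma\to E$ is a $\mu$-continuous vector measure, then
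$$
D_m:E^*\to L^1(\mu),\qquad D_mx^*:=\frac{d\langle x^*,m\rangle}{d\mu},
$$
is admissible, since $\int gD_mx^*d\mu=\langle x^*,\int gdm\rangle$ for $g\in L^\infty(\mu)$. By the Orlicz--Pettis theorem, every admissible map into $L^1(\mu)$ arises in this way.

\begin{lem}
\label{dens}
For an infinite cardinal $\kappa$, we have $\dens m(\Sigma)\le\kappa$ if and only if $\dens D_m(E^*)\le\kappa$.
\end{lem}

\begin{proof}
If $\{m(A_\xi)\}_{\xi<\kappa}$ is dense in $m(\Sigma)$, then the functionals $f\mapsto\int_{A_\xi}fd\mu$ separate the points of the image of the closed unit ball under $D_m$. This image is weakly compact, so it has weight at most $\kappa$. It therefore has a weakly dense subset of size at most $\kappa$, whose span is norm dense in $D_m(E^*)$. Conversely, if $\dens D_m(E^*)\le\kappa$, then all $D_mx^*$ are measurable for a $\sigma$-algebra $\A$ generated by at most $\kappa$ sets. Hence $m(A)=\int\mathbb{E}[1_A|\A]dm$ lies in the closed span of $m(\A)$, which has density at most $\kappa$.
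\end{proof}

Let $X$ be a compact metrizable space with at least two points. The elements of $L^1(\mu,C(X))$ are the integrably bounded Carath\'eodory integrands. Its dual consists of the essentially bounded, weakly$^*$ measurable kernels $t\mapsto\eta_t\in C(X)^*$. A \textit{weak integrand} is an admissible map $\Phi:E^*\to L^1(\mu,C(X))$, written $x^*\mapsto\Phi_{x^*}$. Each kernel $\eta$ then determines an element $I_\Phi(\eta)\in E$ by
$$
\langle x^*,I_\Phi(\eta)\rangle=\int_T\int_X\Phi_{x^*}(t,a)\,\eta_t(da)d\mu.
$$
For a measurable $u:T\to X$ we put $\int\Phi(t,u(t))d\mu:=I_\Phi(\delta_{u(\cdot)})$. An integrably bounded Carath\'eodory function $\Phi$ with values in a separable space gives the weak integrand $\Phi_{x^*}=\langle x^*,\Phi\rangle$, and we recover the Bochner integral. A bounded real Carath\'eodory integrand $\psi$ and a $\mu$-continuous vector measure $m$ give $\Phi_{x^*}=\psi D_mx^*$, and the integral is $\int\psi(t,u(t))dm$.

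\subsection{Walsh Functions}
For a set $I$, let $\lambda_I$ be the completed uniform product measure on $\{-1,1\}^I$, let $r_\xi$ ($\xi\in I$) be the coordinates, and put $w_F=\prod_{\xi\in F}r_\xi$ for finite $F\subset I$. These Walsh functions span a dense subspace of $L^1(\lambda_I)$. An integrable function has only countably many nonzero Walsh coefficients.

The finite subsets of $I$ form a vector space over the two-element field, with symmetric difference as addition. \textit{Sums}, \textit{linear independence}, and \textit{rank} of finite sets refer to this structure. The Walsh functions of linearly independent sets are independent symmetric signs.

For $J\subset I$ and $0<\rho\le1$, let $\Pi_{J,\rho}$ be the operator that multiplies $w_F$ by $\rho^{|F|}$ if $F\subset J$ and by $0$ otherwise. It is convolution with a probability measure, and hence a contraction on $L^1(\lambda_I)$. As $\rho\to0$, we have $\Pi_{I,\rho}f\to\int fd\lambda_I$ in norm, because this is true for Walsh polynomials.

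\subsection{Lyapunov Convexity Theorem in Nonseparable Spaces}
From now on $\mu$ is nonatomic. Let $L^1_S(\mu)$ be the space of integrable functions on $S\in\Sigma$, and define
$$
\tau(\mu):=\min\{\dens L^1_S(\mu)\mid S\in\Sigma,\ \mu(S)>0\}.
$$
Thus $\mu$ is \textit{saturated} exactly when $\tau(\mu)\ge\aleph_1$. By Maharam's theorem \cite{ma42}, if $S$ attains the minimum, then $L^1_S(\mu)$ is isometric to $L^1(\lambda_{\tau(\mu)})$.

\begin{prop}
\label{lyp}
For every Banach space $E$, the next two statements are equivalent.
\begin{enumerate}[\rm(i)]
\item Every $\mu$-continuous vector measure $m:\Sigma\to E$ has a weakly compact convex range.
\item No admissible map $D:E^*\to L^1_S(\mu)$ with $\mu(S)>0$ has dense range.
\end{enumerate}
They hold if $\mu$ is saturated and every $E$-valued vector measure has a range of density less than $\tau(\mu)$.
\end{prop}

\begin{rem}
The equivalence is Knowles' criterion \cite{kn75}; see also \cite[Theorem IX.1.4]{du77}. Indeed, the restrictions to $S$ of the functions $D_mx^*$ are dense in $L^1_S(\mu)$ if and only if $g\mapsto\int_Sgdm$ is injective on the essentially bounded functions on $S$. The last assertion follows from Lemma \ref{dens}. It is the counting argument behind \cite{gp13,ks13,ks15}.
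\end{rem}

\section{Nonconvex Variational Problems with Weak Integral Constraints}
\subsection{Existence and the Value Function}
Let $\M(T,X)$ be the set of measurable maps from $T$ to $X$. For $x\in E$ we study
\begin{equation}
\label{Px}
\begin{aligned}
& \inf_{u\in\M(T,X)}\int_T\varphi(t,u(t))d\mu \\
& \text{s.t. $\int_T\Phi(t,u(t))d\mu\in C+x$ and $u(t)\in U(t)$ a.e.\ $t\in T$}.
\end{aligned}
\tag{$\mathrm{P}_x$}
\end{equation}
The value of \eqref{Px} is denoted by $V(x)$, and is $+\infty$ if no control is feasible. A \textit{quartet} is a tuple $(\varphi,\Phi,U,C)$ that satisfies the following hypotheses.
\begin{description}
\item[$\mathbf{(H_1)}$] $\varphi\in L^1(\mu,C(X))$;
\item[$\mathbf{(H_2)}$] $\Phi$ is a weak integrand;
\item[$\mathbf{(H_3)}$] $U:T\twoheadrightarrow X$ has nonempty closed values and a measurable graph;
\item[$\mathbf{(H_4)}$] $C\subset E$ is weakly closed and $(\mathrm{P}_0)$ has a feasible control.
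\end{description}

Our first result reduces existence to Proposition \ref{lyp}. Its positive half is the extreme point argument of \cite{li66}, applied to relaxed controls; compare \cite{ks14,sa17}.

\begin{thm}
\label{thm1}
For a nonatomic $\mu$ and a Banach space $E$, each of the statements below implies the others.
\begin{enumerate}[\rm(i)]
\item $(\mathrm{P}_0)$ has a solution for every quartet.
\item $V$ is weakly lower semicontinuous for every quartet.
\item $V$ is convex for every quartet with convex $C$.
\item Every $\mu$-continuous vector measure $m:\Sigma\to E$ has a weakly compact convex range.
\end{enumerate}
If {\rm(iv)} fails, then {\rm(i)--(iii)} fail for a single quartet in which $C=\{0\}$ and $U$ is a constant two-point set.
\end{thm}

\begin{proof}
Assume (iv), in the form of Proposition \ref{lyp}(ii). The probability kernels $\nu$ with $\iint\mathrm{dist}(a,U(t))\nu_t(da)d\mu=0$ form a weakly$^*$ compact convex set. Its image $\Gamma\subset\R\times E$ under $\nu\mapsto(\iint\varphi\,d\nu_td\mu,I_\Phi(\nu))$ is weakly compact and convex. Let $\nu$ be an extreme point of a fiber of this map.

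Suppose that $\nu_t$ is not a Dirac measure a.e. Then for some member $O$ of a countable base of $X$, the set $S=\{t\mid0<\nu_t(O)<1\}$ is nonnull. Put
$$
\eta_t=\nu_t(X\setminus O)\,\nu_t|_O-\nu_t(O)\,\nu_t|_{X\setminus O},
$$
and split $S$ into nonnull sets $S_1,S_2$. The map $x^*\mapsto\int_X\Phi_{x^*}d\eta_t$ into $L^1_{S_k}(\mu)$ is admissible, so its range is not dense. Hence there are nonzero $g_k\in L^\infty(\mu)$ vanishing off $S_k$ with $I_\Phi(g_k\eta)=0$. Some nonzero combination $g$ of $g_1,g_2$ with $|g|\le1$ also satisfies $\iint g\varphi\,d\eta_td\mu=0$. Then $\nu\pm g\eta$ are distinct points of the fiber, a contradiction.

Every point of $\Gamma$ is therefore attained by a control. Minimizing the first coordinate over $\Gamma\cap(\R\times C)$ gives (i). The same applies to $C+x$, so the epigraph of $V$ is $\Gamma+([0,\infty)\times(-C))$. This gives (ii) and (iii).

Now let $D:E^*\to L^1_S(\mu)$ be admissible with dense range, and normalize $\mu$ so that $\mu(S)=1$. Take independent events $A_n\subset S$ of probability $1/3$, and put $e_n=1_{A_n}-1/3$ on $S$. Let $\Pi$ be the conditional expectation given these events, followed by resampling each of them independently with probability $1/2$. It is a contraction on $L^1_S(\mu)$ and self-adjoint on $L^2$. It multiplies a product of $k$ distinct $e_n$ by $2^{-k}$ and vanishes on the orthogonal complement of these products. For bounded $g$ define $L(g)\in E$ by
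$$
\langle x^*,L(g)\rangle=\int_Sg\,(\Pi-\tfrac12)Dx^*d\mu.
$$
Since $D$ has dense range, $L(g)=0$ if and only if $\Pi g=g/2$ on $S$, that is, $g=\sum_nc_ne_n$ on $S$ with $(c_n)\in\ell^2$.

Fix two points of $X$, label them $0$ and $1$, and take $h\in C(X)$ with $h(0)=0$ and $h(1)=1$. Let $U\equiv\{0,1\}$ and $C=\{0\}$. For $t\in S$ put
$$
\varphi(t,a)=h(a)\sum_n2^{-n}e_n(t),\qquad \Phi_{x^*}(t,a)=(h(a)-\tfrac13)\,((\Pi-\tfrac12)Dx^*)(t),
$$
and let both vanish off $S$. The constraint integral of $u$ is $L(u-1/3)$.

A sum of two independent nonconstant random variables takes at least three values. Hence a function $\theta+\sum c_ne_n$ with $0<\theta<1$ is an indicator only if it is some $1_{A_n}$, with $\theta=1/3$, or some $1-1_{A_n}$, with $\theta=2/3$. The feasible controls of $(\mathrm{P}_0)$ are thus those that equal some $1_{A_n}$ on $S$. Their costs are $2^{-n}\cdot2/9$, so there is no solution. Next, $V$ is finite at $L(-1/3)$ and $L(2/3)$ but infinite at their midpoint $L(1/6)$, which would require $\theta=1/2$. Finally, for independent events $B_n\subset S$ of probability $1/2$, the points $L(1_{B_n}-1/3)$ converge weakly to $L(1/6)$, and $V$ is bounded on them.
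\end{proof}

We say that $(\mu,E)$ has the \textit{existence property} if the conditions of Theorem \ref{thm1} hold.

\subsection{The Case for Saturated Measure Spaces}
Let $(\Omega,\F,P)$ be a probability space. We first extract a long family of martingale differences from a large subspace of $L^1(P)$, by a closing-off argument in the manner of \cite{al68}.

\begin{lem}
\label{mart}
Let $\kappa$ be uncountable and $Z$ be a closed subspace of $L^1(P)$ with $\dens Z\ge\kappa$. There are increasing $\sigma$-algebras $\A_\xi\subset\F$, and functions $d_\xi\in Z$ and $q_\xi\in L^\infty(P)$ for $\xi<\kappa$, such that $d_\xi,q_\xi$ are $\A_{\xi+1}$-measurable and
$$
\mathbb{E}[d_\xi|\A_\xi]=\mathbb{E}[q_\xi|\A_\xi]=0,\qquad|q_\xi|\le1,\qquad\int d_\xi q_\xi dP=1.
$$
\end{lem}

\begin{proof}
Let $\theta$ be an infinite cardinal and $\B_0$ be a $\sigma$-algebra generated by at most $\theta$ sets. Given $\B_n$, choose a dense subset $G_n$ of $L^1(\B_n)$ of size at most $\theta$. For $g\in G_n$ choose $h_g$ in the unit ball of $Z^\perp\subset L^\infty(P)$ with $\int gh_gdP=\mathrm{dist}(g,Z)$. Let $\B_{n+1}$ be generated by $\B_n$ and these $h_g$, and let $\B$ be generated by all $\B_n$. For $f\in Z$, $f'=\mathbb{E}[f|\B]$, and $g\in\bigcup_nG_n$, we have $\int f'h_gdP=0$, and hence $\mathrm{dist}(g,Z)\le\|g-f'\|_1$. Such $g$ approximate $f'$, so $f'\in Z$.

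At stage $\xi$, apply this with $\theta=|\xi|+\aleph_0<\kappa$ to the $\sigma$-algebra generated by all earlier choices, and call the result $\A_\xi$. Since $\dens L^1(\A_\xi)\le\theta$, some $f\in Z$ differs from $\mathbb{E}[f|\A_\xi]$. Let $d_\xi\in Z$ be a multiple of the difference with $\|d_\xi\|_1=2$, and put $q_\xi=(\operatorname{sgn}d_\xi-\mathbb{E}[\operatorname{sgn}d_\xi|\A_\xi])/2$.
\end{proof}

The next lemma uses Riesz products of martingale differences, a device from the theory of Sidon systems (see \cite{pi17}), to send the $d_\xi$ close to independent signs. It then uses the observation of Erd\H{o}s and Kakutani \cite{ek43} that the nonzero vectors of a space of dimension $\aleph_1$ over a countable field fall into countably many independent sets.

\begin{lem}
\label{dense}
For every nonseparable subspace $Z$ of $L^1(P)$ there is a bounded operator $R:L^1(P)\to L^1(\lambda_{\omega_1})$ such that $R(Z)$ is dense.
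\end{lem}

\begin{proof}
We may assume that $Z$ is closed. Apply Lemma \ref{mart} with $\kappa=\omega_1$ and write $q_F=\prod_{\xi\in F}q_\xi$. Conditioning at the largest index shows that $\int q_FdP=0$ for $F\ne\emptyset$, and that
\begin{equation}
\label{eq1}
\int d_\xi q_FdP=0\quad\text{unless $F\ne\emptyset$ and $\max F=\xi$}.
\end{equation}
For finite $G\subset\omega_1$, the kernel $\prod_{\xi\in G}(1+r_\xi q_\xi)$ on $\{-1,1\}^{\omega_1}\times\Omega$ is nonnegative and has integral $1$ in each variable. Hence $Q_Gf=\sum_{F\subset G}(\int fq_FdP)w_F$ is a contraction for both the $L^1$ and the $L^\infty$ norms. For bounded $f$ the coefficients are therefore square summable, and $Q_Gf$ converges in $L^2$ as $G$ increases. The limit extends to a contraction $Q:L^1(P)\to L^1(\lambda_{\omega_1})$, and the Walsh coefficients of $Qf$ are $\int fq_FdP$. By \eqref{eq1}, $Qd_\xi=r_\xi\psi_\xi$, where $\psi_\xi$ depends on the coordinates below $\xi$ and has integral $1$.

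For each $\xi$ we have $\Pi_{\omega_1,\rho}\psi_\xi\to1$ as $\rho\to0$. Split $\omega_1\setminus\{0\}$ into uncountable sets indexed by $k\ge1$. Shrinking them, we obtain disjoint uncountable sets $J_k$ and rationals $\rho_k\in(0,1]$ with $\|\Pi_{\omega_1,\rho_k}\psi_\xi-1\|_1\le1/k$ for all $\xi\in J_k$. Put $\Pi_k=\Pi_{J_k,\rho_k}=\Pi_{J_k,1}\Pi_{\omega_1,\rho_k}$. Then
\begin{equation}
\label{eq2}
\Pi_kQd_\xi=0\ \text{ if }\xi\notin J_k,\qquad\|\rho_k^{-1}\Pi_kQd_\xi-r_\xi\|_1\le\frac1k\ \text{ if }\xi\in J_k.
\end{equation}

For $\alpha<\omega_1$ there are countably many finite sets of ordinals with maximum $\alpha$. List them as $F_{\alpha,k}$, $k\ge1$, each one infinitely often. For fixed $k$, the sets $F_{\alpha,k}$ have distinct maxima and are thus linearly independent. Choose a bijection $\alpha_k:J_k\to\omega_1$. Substituting $w_{F_{\alpha_k(\xi),k}}$ for $r_\xi$ defines an isometric embedding $S_k:L^1(\lambda_{J_k})\to L^1(\lambda_{\omega_1})$. Define
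$$
Rf=\int fq_0dP+\sum_{k\ge1}2^{-k}S_k\Pi_kQf.
$$
By \eqref{eq1} and \eqref{eq2}, $Rd_0=1$, and for $\xi\in J_k$ the function $2^k\rho_k^{-1}Rd_\xi$ lies within $1/k$ of $w_{F_{\alpha_k(\xi),k}}$. Every nonempty finite $F\subset\omega_1$ equals $F_{\max F,k}$ for infinitely many $k$. The closure of $R(Z)$ thus contains all Walsh functions.
\end{proof}

\begin{thm}
\label{thm2}
For an arbitrary Banach space $E$, the three statements below are equivalent.
\begin{enumerate}[\rm(i)]
\item $(\mu,E)$ has the existence property for every saturated $\mu$.
\item $(\mu,E)$ has the existence property for some $\mu$ with $\tau(\mu)=\aleph_1$.
\item Every $E$-valued vector measure, on any $\sigma$-algebra, has separable range.
\end{enumerate}
\end{thm}

\begin{proof}
(iii) $\Rightarrow$ (i) is contained in Proposition \ref{lyp}, and (i) $\Rightarrow$ (ii) follows by taking $\mu=\lambda_{\omega_1}$.

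(ii) $\Rightarrow$ (iii): Let $m$ have nonseparable range and be continuous with respect to a probability $P$. By Lemma \ref{dens}, $Z=D_m(E^*)$ is a nonseparable subspace of $L^1(P)$. With $R$ from Lemma \ref{dense}, the map $RD_m:E^*\to L^1(\lambda_{\omega_1})$ is admissible and has dense range. If $\tau(\mu)=\aleph_1$, then $L^1(\lambda_{\omega_1})$ is isometric to some $L^1_S(\mu)$, so Proposition \ref{lyp}(ii) fails.
\end{proof}

The argument has a counterpart for constraints in $E^*$. Replace $\mathrm{(H_2)}$ by the hypothesis that $\Phi:E\to L^1(\mu,C(X))$ is a bounded operator, let the constraint integral be $\Phi^*(\delta_{u(\cdot)})\in E^*$, and take $C\subset E^*$ weakly$^*$ closed. This class of constraints includes Gelfand integrals of integrably bounded, weakly$^*$ Carath\'eodory functions, and integrals against weakly$^*$ countably additive $\mu$-continuous measures.

\begin{thm}
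\label{thm3}
All feasible problems in this class have solutions on all saturated measure spaces if and only if every bounded operator from $E$ into $L^1(P)$, for any probability $P$, has separable range.
\end{thm}

\begin{proof}
Interchange $E$ and $E^*$ in the proof of Theorem \ref{thm1}. It shows that all problems over $\mu$ have solutions if and only if no bounded operator $E\to L^1_S(\mu)$ with $\mu(S)>0$ has dense range. For saturated $\mu$, a separable range is not dense. An operator with nonseparable range, followed by the operator of Lemma \ref{dense}, has dense range in $L^1(\lambda_{\omega_1})$.
\end{proof}

\subsection{The Case for Spaces of Finite Cotype}
Under a geometric hypothesis, which all superreflexive spaces satisfy, the lower bound extends to every uncountable type.

\begin{thm}
\label{thm4}
Let $E$ have finite cotype and $\mu$ be saturated. Then $(\mu,E)$ has the existence property if and only if every $E$-valued vector measure, on any $\sigma$-algebra, has a range of density less than $\tau(\mu)$.
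\end{thm}

\begin{proof}
Sufficiency is contained in Proposition \ref{lyp}. For necessity, let $\kappa=\tau(\mu)$ and let $m$ be a $P_0$-continuous vector measure whose range has density at least $\kappa$, where $P_0$ is a probability. By Maurey's theorem \cite[Theorem 11.14]{djt95}, every bounded operator from a $C(K)$ space into a space of cotype $q<\infty$ is $p$-summing for $p>q$. Pietsch's domination theorem then gives a positive functional $\eta$ on $L^\infty(P_0)$ with $\|\int gdm\|^p\le\eta(|g|^p)$.

By \cite{yh52}, $\eta=hP_0+\eta_s$ with $0\le h\in L^1(P_0)$, where $\eta_s\ge0$ vanishes on sets $A_n$ with $P_0(A_n)\to1$. Applying the inequality to $g1_{A_n}$ and letting $n\to\infty$ removes $\eta_s$. Let $P$ be the normalization of $(1+h)P_0$. Then $g\mapsto\int gdm$ is bounded for the norm of $L^p(P)$.

Apply Lemma \ref{mart} to the closure $Z$ of $D_m(E^*)$ in $L^1(P)$. Azuma's inequality \cite{az67} gives $\|\sum c_\xi q_\xi\|_p\le K_p(\sum c_\xi^2)^{1/2}$ for finite sums. Hence $x^*\mapsto(\langle x^*,\int q_\xi dm\rangle)_{\xi<\kappa}$ is an admissible map into $\ell^2(\kappa)$. No coordinate vanishes identically, since $q_\xi\notin Z^\perp$. As vectors of $\ell^2(\kappa)$ have countable support, the closure of the range is a Hilbert space of dimension $\kappa$. Identify it with $L^2(\lambda_\kappa)\subset L^1(\lambda_\kappa)$. We obtain an admissible map with dense range in $L^1(\lambda_\kappa)$, so Proposition \ref{lyp}(ii) fails.
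\end{proof}

\subsection{The Case for Reflexive Spaces}
We now show that finite cotype cannot be replaced by reflexivity in Theorem \ref{thm4}. The construction needs one analytic and one combinatorial lemma.

Let $\varepsilon_{ab}$ ($1\le a\le M$, $1\le b\le N$) be independent symmetric signs. Denote by $W_{M,N}$ the span, with the $L^1$ norm, of the products $\prod_{b\in B}\varepsilon_{a(b)b}$, where $B\subset\{1,\dots,N\}$ has odd cardinality and $a(\cdot)$ is any map from $B$ to $\{1,\dots,M\}$. Although each product has at most one factor for each $b$, the central limit theorem forces operators on $W_{M,N}$ to obey an instance of the classical maximal inequality for operators between $L^1$ spaces.

\begin{lem}
\label{rigid}
For every $M$ there is $N=N(M)$ with the following property. If $r_1,\dots,r_M,s_1,\dots,s_N$ are distinct coordinates of $\{-1,1\}^I$, and a linear map $R:W_{M,N}\to L^1(\lambda_I)$ satisfies $|\int r_as_bR\varepsilon_{ab}\,d\lambda_I|\ge\delta$ for all $a,b$, then $\|R\|\ge\delta\sqrt{M}/4$.
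\end{lem}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on the $M\times M$ matrices $g=(g_{ak})$. For $u,v\in\{-1,1\}^M$ put $z_{uv}(g)=\sum_{a,k}u_av_kg_{ak}$. This is a symmetric family of $4^M$ Gaussian variables of variance $M^2$, so
$$
\int\max_{u,v}|z_{uv}|d\gamma\le M(2\log4^M)^{1/2}<2M^{3/2}.
$$
There are finitely many polynomials $p_j$ and numbers $|c_{uvj}|\le1$ such that
\begin{equation}
\label{eq3}
z_{uv}=\sum_jc_{uvj}p_j,\qquad\sum_j\|p_j\|_{L^1(\gamma)}<2M^{3/2}.
\end{equation}
Indeed, approximate the $z_{uv}$ by their conditional expectations on a finite partition. Multiply the indicator of each cell by the largest modulus of these expectations on it. The norms of the resulting functions add up to at most $\int\max|z_{uv}|d\gamma$. Approximate them in $L^1(\gamma)$ by polynomials, and adjoin the $4^M$ remainders, which are polynomials of arbitrarily small norm.

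Let $N=Mn$, split $\{1,\dots,N\}$ into sets $B_1,\dots,B_M$ of size $n$, and put $g^n_{ak}=n^{-1/2}\sum_{b\in B_k}\varepsilon_{ab}$. Call a product of distinct $\varepsilon_{ab}$ \textit{crowded} if two of its factors have the same index $b$. For every polynomial $p$, the crowded part of the Walsh expansion of $p(g^n)$ tends to $0$ in $L^2$. To see this, let $p$ be a monomial of degree $d$ and expand it into $n^d$ terms. The squared norm of the crowded part is $n^{-d}$ times the number of pairs of terms that reduce to the same crowded product. Among the $2d$ factors of such a pair, every $\varepsilon_{ab}$ occurs an even number of times. So at most $d$ different signs occur, and at most $d-1$ different indices $b$. There are $O(n^{d-1})$ such pairs.

Moreover, $\|p(g^n)\|_1\to\|p\|_{L^1(\gamma)}$ by the central limit theorem and the boundedness of moments. Obtain $f_j\in W_{M,N}$ from $p_j(g^n)$ by deleting the crowded part and then taking the odd part. The second operation is an $L^1$ contraction, and neither changes $z_{uv}(g^n)$. By \eqref{eq3}, for some $n$ depending only on $M$,
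\begin{equation}
\label{eq4}
z_{uv}(g^n)=\sum_jc_{uvj}f_j,\qquad\sum_j\|f_j\|_1\le2M^{3/2}.
\end{equation}
This fixes $N(M)$.

Now let $R$ be given. After changing the signs of some $\varepsilon_{ab}$, we have $m_{ab}:=\int r_as_bR\varepsilon_{ab}d\lambda_I\ge\delta$. Follow $R$ by the conditional expectation given the $r_a$ and $s_b$. Then average over $u\in\{-1,1\}^M$ and $v\in\{-1,1\}^N$, acting by the isometries $\varepsilon_{ab}\mapsto u_av_b\varepsilon_{ab}$ on the domain and $(r_a,s_b)\mapsto(u_ar_a,v_bs_b)$ on the range. The result is an operator $\tilde R$ with $\|\tilde R\|\le\|R\|$ and $\tilde R\varepsilon_{ab}=m_{ab}r_as_b$. Choosing $u_a=r_a$ pointwise, we get
$$
\max_{u,v}|\tilde Rz_{uv}(g^n)|\ge\sum_{k=1}^M\Bigl|n^{-1/2}\sum_{b\in B_k}\Bigl(\sum_am_{ab}\Bigr)s_b\Bigr|.
$$
By Khintchine's inequality, the right side has integral at least $\delta M^2/2$. By \eqref{eq4}, the left side is at most $\sum_j|\tilde Rf_j|$, whose integral is at most $2M^{3/2}\|R\|$.
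\end{proof}

We write $[A]^2$ for the set of two-element subsets of $A$. For sets of ordinals, $A<B$ means that every element of $A$ is below every element of $B$; for disjoint $A,B$ we regard $A\times B$ as a set of unordered pairs. We use the following ZFC theorem of Shelah \cite{sh97}, known as $\mathrm{Pr}_1(\theta^{++},\theta^{++},\theta^{++},\theta)$; see also \cite{ri14}.

\begin{prop}
\label{shelah}
For every infinite regular cardinal $\theta$ there is a coloring of $[\theta^{++}]^2$ with $\theta^{++}$ colors that has the following property. Given any color and any family of $\theta^{++}$ pairwise disjoint nonempty subsets of $\theta^{++}$, each of size less than $\theta$, there are members $A<B$ such that all pairs in $A\times B$ have that color.
\end{prop}

From here on, $\sigma:=(2^{\aleph_2})^{+++}$. The passage from constant to injective patterns in the next lemma is Shelah's device from \cite[Chapter III]{sh94}.

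\begin{lem}
\label{color}
There are a set $\Theta$ with $|\Theta|<\sigma$, a coloring $c:[\sigma]^2\to\Theta$, and finite sets $\Psi(e)\subset\Theta$ for $e\in\Theta$, with the following properties.
\begin{enumerate}[\rm(a)]
\item For every finite $\Theta_0\subset\Theta$ there is $e\in\Theta$ with $\Theta_0\cup\{e\}\subset\Psi(e)$ such that every family of $\sigma$ pairwise disjoint nonempty finite subsets of $\sigma$ has an infinite subfamily with $c=e$ on $A\times B$ for all its distinct members $A,B$.
\item Every family of $\sigma$ pairwise disjoint subsets of $\sigma$ of size $\aleph_2$ has members $A<B$ such that $c$ is injective on $A\times B$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\theta=(2^{\aleph_2})^+$ and $\chi=\theta^+$. Then $\sigma=\chi^+\le2^\chi$, and $\chi^{\aleph_2}=\chi$ by Hausdorff's formula. By merging colors in Proposition \ref{shelah}, we get a coloring $c_0$ with the same property whose colors are the pairs $(\iota,s)$ with $\iota<\chi$, $s\subset\chi$, and $|s|\le\aleph_2$. Let $\Theta$ consist of the quadruples $(\iota,s,s',s'')$ with $(\iota,s)$ as above and $s',s''\subset s$, so that $|\Theta|=\chi$. Fix distinct sets $x_\xi\subset\chi$ for $\xi<\sigma$. If $\xi<\eta$ and $c_0\{\xi,\eta\}=(\iota,s)$, put
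$$
c\{\xi,\eta\}=(\iota,s,x_\xi\cap s,x_\eta\cap s).
$$
Enumerate the finite subsets of $\Theta$ as $\Xi_\iota$, $\iota<\chi$, and put $\Psi(e)=\Xi_\iota\cup\{e\}$, where $\iota$ is the first entry of $e$.

For (a), take $e=(\iota,\emptyset,\emptyset,\emptyset)$ with $\Xi_\iota=\Theta_0$. Every subfamily of size $\sigma$ contains two members with $c=e$ between them. The Dushnik--Miller theorem $\sigma\to(\sigma,\aleph_0)^2$ of \cite{dm41} yields the infinite subfamily.

For (b), each member $A$ admits $s\subset\chi$ of size at most $\aleph_2$ such that $\xi\mapsto x_\xi\cap s$ is injective on $A$. One $s$ serves $\sigma$ members. Among these choose $A<B$ with $c_0=(0,s)$ on $A\times B$.
\end{proof}

Strong colorings were used in \cite{ss88,wa01} to build Banach spaces with few operators. Here the coloring selects a set of Walsh functions. The set contains enough products for Lemma \ref{rigid} to constrain every operator on its span, and too few for such an operator to have dense range in $L^1(\lambda_\kappa)$.

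\begin{thm}
\label{thm5}
Let $\kappa>2^\sigma$ be a cardinal of cofinality $\sigma$. There is a reflexive Banach space $E$ with $\dens E=\kappa$ such that:
\begin{enumerate}[\rm(i)]
\item the range of some $\lambda_\kappa$-continuous vector measure spans a dense subspace of $E$;
\item for nonatomic $\mu$, the pair $(\mu,E)$ has the existence property if and only if $\tau(\mu)\ge\kappa$.
\end{enumerate}
\end{thm}

\begin{proof}
Take a set $I$ of size $\kappa$ and a map $\pi:I\to\sigma$ such that $I_i:=\{\xi\in I\mid\pi(\xi)<i\}$ has size less than $\kappa$ for every $i<\sigma$. The \textit{colors} of a finite set $F\subset I$ are the values of $c$ on $[\pi(F)]^2$. Let $\Lambda$ consist of the finite sets $F\subset I$ for which either $|\pi(F)|\le1$, or $\pi(F)$ contains a monochromatic triangle whose color $e$ is such that all colors of $F$ belong to $\Psi(e)$.

The set
$$
\bigcup_{M\ge1}M^{-1/4}\bigl\{f\in L^1(\lambda_I)\bigm|\|f\|_1\le1,\ \|f\|_\infty\le2^{MN(M)}\bigr\}
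$$
is uniformly integrable, and hence relatively weakly compact. By \cite{dfjp74}, it lies in the unit ball of a reflexive Banach space that is continuously included in $L^1(\lambda_I)$. Let $G$ be the closed span of $\{w_F\mid F\in\Lambda\}$ in that space, and put $E=G^*$, so that $E^*=G$. Since $|\Lambda|=\kappa$ and $G$ contains all coordinates, $\dens E=\dens G=\kappa$.

Every bounded operator on $G$ is admissible. The inclusion $G\to L^1(\lambda_I)$ is therefore $D_m$ for a vector measure $m$, and its injectivity proves (i). If $\tau(\mu)<\kappa$, then some fiber of $\pi$ contains a set $J$ of size $\tau(\mu)$. All finite subsets of $J$ lie in $\Lambda$, so $\Pi_{J,1}$ maps $G$ densely into $L^1(\lambda_J)$, and the existence property fails.

Suppose that $\tau(\mu)\ge\kappa$ and the existence property fails. Then some bounded operator $R:G\to L^1_S(\mu)$ with $\mu(S)>0$ has dense range. This forces $\dens L^1_S(\mu)=\tau(\mu)=\kappa$, so we may take the target to be $L^1(\lambda_\kappa)$. Divide its coordinates into two families $(r_\alpha)_{\alpha<\kappa}$ and $(s_\beta)_{\beta<\kappa}$. For each $(\alpha,\beta)$ choose $F_{\alpha\beta}\in\Lambda$ with $\int r_\alpha s_\beta Rw_{F_{\alpha\beta}}d\lambda_\kappa\ne0$. The map $(\alpha,\beta)\mapsto F_{\alpha\beta}$ is countable-to-one. For $j<\sigma$, fewer than $\kappa$ pairs satisfy $F_{\alpha\beta}\subset I_j$. We can thus choose distinct $\beta_j$, $j<\sigma$, such that the sets $F(\alpha,j):=F_{\alpha\beta_j}$ are nonempty and
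\begin{equation}
\label{eq5}
\max\pi(F(\alpha,j))\ge j\quad\text{for all $\alpha<\kappa$ and $j<\sigma$}.
\end{equation}
Let $n(\alpha,j)$ be the least positive integer $n$ such that the chosen Walsh coefficient has modulus at least $1/n$, $|F(\alpha,j)|\le n$, and $|\Psi(e)|\le n$ for every color $e$ of $F(\alpha,j)$. Fix integers $M_n$ with $M_n^{1/4}>4n\|R\|$. We reach a contradiction in four steps.

\medskip
\textit{Step 1. For every finite $Y\subset\kappa$ and every $n$, there are a finite set $D(Y,n)\subset I$ and $\zeta(Y,n)<\sigma$ such that, for each $j\ge\zeta(Y,n)$, the family
$$
\{F(\alpha,j)\setminus D(Y,n)\mid\alpha\in Y,\ n(\alpha,j)=n\}
$$
has rank less than $M_n$.}

Deleting a larger set cannot raise the rank, so it is enough to treat $|Y|=M:=M_n$. Suppose that the claim fails for $Y$. Then for every finite $D\subset I$ there are arbitrarily large $j<\sigma$ such that $n(\alpha,j)=n$ for all $\alpha\in Y$ and the $M$ sets $F(\alpha,j)\setminus D$ are linearly independent. Put $N=N(M)$ and $H(j)=\bigcup_{\alpha\in Y}F(\alpha,j)$. By recursion on $\nu<\sigma$, choose indices $j^\nu_1<\dots<j^\nu_N$ above all earlier ones such that, for each $b$, we have $n(\alpha,j^\nu_b)=n$ on $Y$ and
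\begin{equation}
\label{eq6}
\text{the sets }F(\alpha,j^\nu_b)\setminus\bigcup_{b'<b}H(j^\nu_{b'}),\ \alpha\in Y,\text{ are linearly independent}.
\end{equation}
Let $H^\nu=\bigcup_bH(j^\nu_b)$. By the $\Delta$-system lemma, the regularity of $\sigma$, and $|\Theta|<\sigma$, we may keep $\sigma$ values of $\nu$ for which:
\begin{itemize}
\item the $H^\nu$ form a $\Delta$-system with root $H$, and for each $b$ the set $H\cap H(j^\nu_b)$ does not depend on $\nu$;
\item the $\pi(H^\nu)$ form a $\Delta$-system with root $K$, and $K<\{j^\nu_1\}$;
\item the set $\Theta_0$ of colors of $H^\nu$ does not depend on $\nu$.
\end{itemize}
By \eqref{eq5}, each $\pi(F(\alpha,j^\nu_b))$ with $\alpha\in Y$ meets $K_\nu:=\pi(H^\nu)\setminus K$. Lemma \ref{color}(a) gives $e$ with $\Theta_0\cup\{e\}\subset\Psi(e)$, and distinct $\nu_1,\dots,\nu_N$ with $c=e$ between any two of the sets $K_{\nu_b}$. Put $j_b=j^{\nu_b}_b$.

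For $b'<b$ we have $H(j_b)\cap H(j_{b'})\subset H\cap H(j_{b'})\subset H(j^{\nu_b}_{b'})$. Hence the $MN$ sets $F(\alpha,j_b)$, $\alpha\in Y$, are linearly independent: a relation among them would contradict \eqref{eq6} for the largest $b$ that occurs in it, with $\nu=\nu_b$. So the functions $\varepsilon_{\alpha b}:=w_{F(\alpha,j_b)}$ are independent symmetric signs.

Let $F$ be the sum of sets $F(\alpha(b),j_b)$ over $b\in B$, where $|B|\ge3$ and $\alpha(b)\in Y$. Elements lying over $K_{\nu_b}$ occur in just one summand, so $\pi(F)$ meets $K_{\nu_b}$ for every $b\in B$. Thus $\pi(F)$ contains a triangle of color $e$. Any pair in $\pi(F)$ lies in one $\pi(H^{\nu_b})$ or joins two of the sets $K_{\nu_b}$, so its color belongs to $\Theta_0\cup\{e\}$. Therefore $F\in\Lambda$. The same is true when $|B|=1$, and it follows that $W_{M,N}\subset G$.

Every $f\in W_{M,N}$ is a function of $MN$ independent signs. Hence $\|f\|_\infty\le2^{MN}\|f\|_1$, and so $\|f\|_G\le M^{1/4}\|f\|_1$. Lemma \ref{rigid} now gives $M^{1/4}\|R\|\ge\sqrt M/(4n)$, contrary to the choice of $M_n$.

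\medskip
\textit{Step 2. For every $i<\sigma$ there are $\alpha_i<\kappa$, $\zeta_i<\sigma$, and a countable set $B_i\subset[i,\sigma)$ such that $\pi(F(\alpha_i,j))$ meets $B_i$ for all $j\ge\zeta_i$.}

Classify the $\alpha<\kappa$ by the function $j\mapsto(n(\alpha,j),\pi(F(\alpha,j)))$. There are at most $2^\sigma<\kappa$ classes, so one of them has more than $|I_i|+\sigma$ elements. For given $\alpha$, at most $|I_i|+\sigma$ indices $\alpha'$ satisfy $F(\alpha',j)\setminus I_i=F(\alpha,j)\setminus I_i$ for some $j$. The class therefore contains a countably infinite set $Y$ such that, for every $j$, the sets $F(\alpha,j)\setminus I_i$, $\alpha\in Y$, are distinct.

Let $D$ be the union of the sets $D(Y',n)$, and $\zeta_i$ the supremum of the $\zeta(Y',n)$, over all finite $Y'\subset Y$ and all $n$. For $j\ge\zeta_i$, Step 1 shows that the sets $F(\alpha,j)\setminus D$, $\alpha\in Y$, have finite rank. Two of them coincide, so the corresponding sets $F(\alpha,j)$ differ at a point of $D\setminus I_i$. The common image $\pi(F(\alpha,j))$, $\alpha\in Y$, thus meets $B_i:=\pi(D\setminus I_i)$. Take any $\alpha_i\in Y$.

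\medskip
\textit{Step 3. There are $J\subset\sigma$ of size $\sigma$ and nonempty countable sets $C_j\subset\sigma$, $j\in J$, such that for $i<j$ in $J$ we have $C_i<C_j$, and $\pi(F(\alpha_i,j))$ meets both $C_i$ and $C_j$. Moreover, $j\ge\zeta(Y,n)$ for all $j\in J$, all $n$, and all finite $Y\subset\{\alpha_i\mid i\in J,\ i<j\}$.}

Choose the elements of $J$ in increasing order. Take the next one, $j$, above $\zeta_i$ and $C_i$ for all earlier $i\in J$, and above $\zeta(Y,n)$ and $\pi(D(Y,n))$ for all $n$ and all finite sets $Y$ of earlier $\alpha_i$. Put
$$
C_j=\{j\}\cup B_j\cup\{\max\pi(F(\alpha_i,j))\mid i\in J,\ i<j\}\subset[j,\sigma).
$$
By \eqref{eq5}, deleting any of these sets $D(Y,n)$ does not change the maxima, and sets with distinct maxima of $\pi$ are linearly independent. By Step 1, fewer than $M_n$ maxima arise from indices $i$ with $n(\alpha_i,j)=n$. So $C_j$ is countable. The other assertions follow from the construction and Step 2.

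\medskip
\textit{Step 4. The contradiction.}

Split $J$ into $\sigma$ consecutive intervals of order type $\omega_2$, and apply Lemma \ref{color}(b) to the unions of the $C_j$ over these intervals. We obtain two intervals $J'<J''$ such that $c$ is injective on $\bigcup_{i\in J'}C_i\times\bigcup_{j\in J''}C_j$. By Step 3, for $(i,j)\in J'\times J''$ we can pick a color $e_{ij}$ of $F(\alpha_i,j)$ so that all $e_{ij}$ are distinct.

Fix a subset of $J'$ of size $\aleph_1$. For each $j\in J''$ there are $n$ and a finite part $Q$ of this subset with $|Q|>n^3M_n^2$ and $n(\alpha_i,j)=n$ for all $i\in Q$. There are only $\aleph_1$ possible pairs $(n,Q)$, so one pair serves infinitely many $j$. Put $D=D(\{\alpha_i\mid i\in Q\},n)$. For each of these $j$, the sets $F(\alpha_i,j)\setminus D$, $i\in Q$, have rank less than $M_n$ and at most $n$ elements each. Their union $D_j$ is the union of a basis chosen among them, so $|D_j|\le nM_n$.

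The set $F(\alpha_i,j)$ belongs to $\Lambda$, and its image under $\pi$ has at least two points. This image therefore contains a monochromatic triangle whose color $e$ satisfies $e_{ij}\in\Psi(e)$ and $|\Psi(e)|\le n$. Two vertices of the triangle lie in $\pi(D)$, or two lie in $\pi(D_j)$. So $e$ is a color of $D$ or a color of $D_j$.

In the first case $e_{ij}$ belongs to a finite set that does not depend on $(i,j)$, which can happen for only finitely many pairs. Hence for some $j$ the second case occurs for all $i\in Q$. As $D_j$ has at most $(nM_n)^2$ colors, we get $|Q|\le n(nM_n)^2$. This contradicts the choice of $Q$ and proves (ii).
\end{proof}

\begin{rem}
Cardinals as in Theorem \ref{thm5} exist above any given bound. For $\mu=\lambda_\kappa$, the Lyapunov convexity theorem and the existence theorem hold in $E$ although $\tau(\mu)=\dens m(\Sigma)=\dens E$. Thus the strict inequality in \cite[Remark 2.1]{sa19} is not necessary even after $E$ is replaced by the closed span of a range. By Theorem \ref{thm2}, no such example has density $\aleph_1$. We do not know the least density of one, nor whether it can be $\aleph_2$.
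\end{rem}

\end{document}
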